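\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{A Short Proof of Limit Cycle Uniqueness for a Two-Strategy Replicator-Mutator Model with Environmental Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gong, Yao, Gao and Cao studied a two-strategy replicator-mutator equation coupled to a logistic resource, with positive payoff parameters $a,b,c,d$, feedback ratio $\theta>0$ and mutation rate $\mu$. They found a supercritical Hopf bifurcation at a threshold $\mu_1$ when $ad>bc$, and proved that the limit cycle is unique and almost globally stable when $\theta=1$ and $a+c=b+d$. We give a short proof of both results that needs neither equality. For $0<\mu<\mu_1$ there is exactly one periodic orbit, and it is hyperbolic and almost globally stable. For positive $\mu\geq\mu_1$ the interior equilibrium is almost globally stable whenever it exists. A single energy function gives the stability of the equilibrium and the direction of the bifurcation. Adding one term to it shows that every periodic orbit attracts, which forces uniqueness. No uniqueness theorem for Li\'enard systems is invoked.
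\end{abstract}

\section{Introduction}

In many evolutionary games the players change the environment that determines their payoffs. Weitz et al.\ \cite{Weitz} modeled this feedback by coupling the replicator equation to a resource that cooperators restore and defectors deplete. Their system can have neutral periodic orbits or an attracting heteroclinic cycle. Limit cycles appear when the resource has dynamics of its own \cite{Tilman}, or when the strategies mutate \cite{Gong}.

The model with mutations was analyzed by Gong, Yao, Gao and Cao \cite{Gong}. Their main global result \cite[Theorem 17]{Gong} is a dichotomy, proved under two balance conditions on the parameters. Below a critical mutation rate a unique limit cycle attracts almost every trajectory, and from that rate on the interior equilibrium does. Its local counterpart \cite[Theorem 6]{Gong} identifies the transition as a supercritical Hopf bifurcation. The proofs combine a Dulac function with four fitted exponents, a computation of the first Lyapunov coefficient, a case analysis of the boundary equilibria, an estimate of the time spent near the boundary, and a uniqueness theorem of Sabatini and Villari \cite{SV}. The number of limit cycles without the balance conditions is left open there. We know of no later proof or extension of the dichotomy.

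In this paper we prove both theorems from one energy identity. In logarithmic coordinates the model is a Li\'enard system for all parameter values. The energy is a Lyapunov function at and above the threshold, and its rate of decay at the threshold shows that the bifurcation is supercritical. Below the threshold, a corrected energy shows that every periodic orbit attracts. There is then only one, because a connected set cannot be divided into several open basins. The boundary equilibria never have to be located, no normal form is computed, and only four textbook facts are quoted. The balance conditions play no role, so the open cases are settled too.

Several of the ideas have a history. The monotonicity that we establish for the quotient of damping and restoring force is the hypothesis of Zhang's uniqueness theorem \cite{Zhang}, which Kuang and Freedman \cite{KF} applied to predator-prey models. Subtracting a multiple of the restoring force from the damping is a standard step in that theory. Zhang's theorem offers another route from our Lemma \ref{lem:shape} to uniqueness, but it rests on a comparison of nested orbits, which we avoid. Cao, Chen and Tang \cite[Theorem 1.1]{CCT} recently obtained uniqueness and hyperbolicity under a weaker monotonicity condition by comparing half-orbits. Their systems are linear in the second variable, whereas ours is not. Our energy is of the weighted type used by Ardito and Ricciardi \cite{AR} for Gause models. Its corrected form is a Dulac-Cherkas function \cite{CGS}. It extends the function of Gasull and Giacomini \cite[Theorem 3.4 with $m=0$]{GG}, and contains a constant shift like the one in Cherkas's function for the van der Pol equation \cite[Remark 3.6]{GG}. What we add is the decomposition \eqref{eq:split} for this model, and the function \eqref{eq:V}, which accommodates both the asymmetry and the nonlinear resource term.

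Section 2 recalls the model and the statements to be proved. Section 3 contains all the proofs, and Section 4 concludes.

\section{Problem Formulation}

\subsection{The closed-loop system}

Let $x\in[0,1]$ be the fraction of cooperators and $r\in[0,1]$ the level of the resource. Throughout the paper $a,b,c,d,\theta,\mu>0$, and we write
\[
A=a+c,\qquad B=b+d,\qquad \zeta=A+\theta B.
\]
System (4) of \cite{Gong} is
\begin{equation}\label{eq:model}
\begin{aligned}
\frac{dx}{dt}&=x(1-x)\bigl[ax+b(1-x)-r\bigl(Ax+B(1-x)\bigr)\bigr]+\mu(1-2x),\\
\frac{dr}{dt}&=r(1-r)\bigl[\theta x-(1-x)\bigr].
\end{aligned}
\end{equation}
The only possible equilibrium in the open unit square is
\[
(x^*,r^*)=\left(\frac1{1+\theta},\ \frac{\theta a+\theta^2b+\mu(\theta^3+\theta^2-\theta-1)}{\theta\zeta}\right),
\]
and it lies there exactly when $0<r^*<1$. The critical mutation rate is
\[
\mu_1=\frac{\theta^2(ad-bc)}{\Delta},\qquad
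\Delta=A(1+\theta^2+2\theta^3)+B(2\theta+\theta^2+\theta^4).
\]

The sides $r=0$ and $r=1$ are invariant segments and carry no periodic orbit. Since $dx/dt=\mu$ at $x=0$ and $dx/dt=-\mu$ at $x=1$, every trajectory with $0<r(0)<1$ lies in the open square for $t>0$. It therefore suffices to work in the open square.

As in \cite{Gong}, the equilibrium is called \emph{almost globally stable} if it is stable and attracts every trajectory with $0<r(0)<1$. A periodic orbit is called almost globally stable if it is orbitally stable and attracts all these trajectories except the equilibrium itself.

\subsection{The statements and the tools}

The two theorems of \cite{Gong} assume $0<\mu_1\leq1$. Theorem 6 there states that $(x^*,r^*)$ undergoes a supercritical Hopf bifurcation at $\mu_1$, with stable cycles for $\mu$ slightly below $\mu_1$. Theorem 17 there assumes in addition that $\theta=1$ and $A=B$. It states that there is exactly one limit cycle for $0<\mu<\mu_1$, that this cycle is almost globally stable, and that $(x^*,r^*)$ is almost globally stable for $\mu_1\leq\mu\leq1$.

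We use the following facts about smooth planar systems; see \cite{Kuznetsov,Perko,Wiggins}.
\begin{itemize}
\item \emph{Lyapunov-LaSalle.} If a smooth function $E$ has a strict minimum at an equilibrium and $\dot E\leq0$ everywhere, then the equilibrium is stable, and every bounded forward trajectory approaches the largest invariant subset of $\{\dot E=0\}$.
\item \emph{Poincar\'e-Bendixson.} If the $\omega$-limit set of a bounded forward trajectory contains no equilibrium, then it is a periodic orbit.
\item \emph{Poincar\'e's criterion.} If the divergence has a negative integral over one period of a periodic orbit, then the orbit is hyperbolic and orbitally asymptotically stable.
\item \emph{Hopf.} Suppose that the eigenvalues of an equilibrium cross the imaginary axis at $\pm i\omega\neq0$ with nonzero speed. At the critical parameter, the return map on a ray from the equilibrium has the form $\sigma\mapsto\sigma+\ell\sigma^3+O(\sigma^4)$, and $\ell$ has the sign of the first Lyapunov coefficient. If $\ell<0$, the bifurcation is supercritical: a stable limit cycle emerges on the side where the equilibrium is unstable.
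\end{itemize}

\section{System Dynamics and Bifurcation}

\subsection{Li\'enard form and boundedness}

Introduce the coordinates $u,v$ and the time $\tau$ by
\[
z=\frac{x}{1-x},\qquad u=\ln(\theta z),\qquad v=\ln\frac r{1-r},\qquad d\tau=\bigl(Ax+B(1-x)\bigr)\,dt.
\]
The open square becomes the whole $(u,v)$-plane. The time factor lies between $A$ and $B$, so orbits, limit sets and stability are preserved. With a dot for $d/d\tau$, system \eqref{eq:model} becomes
\begin{equation}\label{eq:lienard}
\dot u=h(u)-r(v),\qquad \dot v=g(u),
\end{equation}
where $r(v)=e^v/(1+e^v)$ and, with $z=e^u/\theta$,
\[
g(u)=\frac{\theta z-1}{Az+B},\qquad h(u)=\frac{n(z)}{Az+B},\qquad n(z)=az+b+\mu\Bigl(\frac1z+1-z-z^2\Bigr).
\]
A prime denotes the derivative in $u$ for functions of $u$, and in $v$ for functions of $v$. We have
\[
g(0)=0,\qquad g'=\frac{\zeta z}{(Az+B)^2}>0,\qquad h(0)=r^*,\qquad h(\pm\infty)=\mp\infty .
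\]
Hence $G(u)=\int_0^ug$ is positive for $u\neq0$ and increases to infinity with $|u|$ on each half-line. If $0<r^*<1$, the only equilibrium is $(0,v^*)$, where $r(v^*)=r^*$.

The first lemma contains all the remaining algebra that involves the payoffs.

\begin{lem}\label{lem:shape}
Let $\eta=(\mu_1-\mu)\Delta/(\theta^2\zeta)$.
\begin{enumerate}
\item[(1)] There is a smooth function $K(u)$ with $K'>0$ and $K(\pm\infty)=\pm\infty$ such that
\begin{equation}\label{eq:split}
-h'=Kg-\eta g'.
\end{equation}
\item[(2)] If $h(s)\leq0$, then $h'<0$ on $[s,\infty)$. If $h(s)\geq1$, then $h'<0$ on $(-\infty,s]$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Differentiation gives
\[
-h'=\frac{z\,[\mu M(z)-(ad-bc)]}{(Az+B)^2},\qquad
M(z)=A\Bigl(z^2+1+\frac2z\Bigr)+B\Bigl(2z+1+\frac1{z^2}\Bigr).
\]
Since $M(1/\theta)=\Delta/\theta^2$, the square bracket equals $\mu(M(z)-M(1/\theta))-\eta\zeta$. This is \eqref{eq:split} with
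\[
K=\frac{\mu z\,(M(z)-M(1/\theta))}{(\theta z-1)(Az+B)}
=\mu\left(\frac z\theta+\frac{\zeta z}{\theta^2(Az+B)}-\frac{2A+\theta B+B/z}{Az+B}\right).
\]
Each of the three terms, taken with its sign, has a positive derivative in $z$. The first gives the limit at $z=\infty$, and the last gives the limit at $z=0$.

(2) Write
\[
h=\frac{n(z)}z\cdot\frac z{Az+B},\qquad h-1=\bigl(n(z)-Az-B\bigr)\cdot\frac1{Az+B}.
\]
In both products the first factor has a negative derivative. If $h(s)\leq0$, then $n(z)/z\leq0$ for $u\geq s$, and its cofactor is positive and increasing. If $h(s)\geq1$, then $n(z)-Az-B\geq0$ for $u\leq s$, and its cofactor is positive and decreasing. In each case the product rule gives $h'<0$.
\end{proof}

If $\mu\leq\mu_1$, then $h'(0)=\eta g'(0)\geq0$, and part (2) gives $0<r^*<1$. Thus the interior equilibrium exists automatically up to the threshold.

\begin{lem}\label{lem:bounded}
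If $0<r^*<1$, every solution of \eqref{eq:lienard} is bounded for $\tau\geq0$.
\end{lem}

\begin{proof}
Since $0<r<1$ and $h(\pm\infty)=\mp\infty$, the coordinate $u$ stays bounded. By these limits and Lemma \ref{lem:shape}(2), there is $\delta>0$ with $h\leq1-2\delta$ on $[0,\infty)$ and $h\geq2\delta$ on $(-\infty,0]$. Consider the $C^1$ functions
\[
W_+=G(\max\{u,0\})+\delta v,\qquad W_-=G(\min\{u,0\})-\delta v .
\]
The derivative $\dot W_+$ equals $g\,(h-r+\delta)$ for $u\geq0$ and $\delta g$ for $u\leq0$, so $\dot W_+\leq0$ when $r\geq1-\delta$. The derivative $\dot W_-$ equals $g\,(h-r-\delta)$ for $u\leq0$ and $-\delta g$ for $u\geq0$, so $\dot W_-\leq0$ when $r\leq\delta$. As $u$ is bounded, a large value of $W_+$ forces $r\geq1-\delta$, and a large value of $W_-$ forces $r\leq\delta$. Hence both functions are bounded above, and so is $\delta|v|\leq\max\{W_+,W_-\}$.
\end{proof}

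\subsection{Global stability of the interior equilibrium}

The energy depends on two constants $\lambda$ and $G_0$, subject to $r_0:=r^*-\lambda G_0\in(0,1)$. Define $v_0$ by $r(v_0)=r_0$, and put
\begin{gather*}
H(u)=G(u)-G_0,\qquad F(u)=r^*-h(u)-\lambda G(u),\\
\varphi(v)=r(v)-r_0,\qquad p(v)=e^{\lambda v},\qquad q(v)=\int_{v_0}^vp\varphi .
\end{gather*}
Then $F(0)=0$, $q(v)>0$ for $v\neq v_0$, and
\begin{equation}\label{eq:udot}
\dot u=-(F+\lambda H+\varphi).
\end{equation}
The energy $E=pH+q$ therefore satisfies
\begin{equation}\label{eq:energy}
\dot E=pg\,\dot u+p(\lambda H+\varphi)\,g=-p\,gF.
\end{equation}

\begin{thm}\label{thm:stable}
Let $\mu>0$, $\mu\geq\mu_1$ and $0<r^*<1$. Then the equilibrium $(x^*,r^*)$ of \eqref{eq:model} is almost globally stable.
\end{thm}

\begin{proof}
Take $\lambda=K(0)$ and $G_0=0$. Then $E$ vanishes at $(0,v^*)$ and is positive elsewhere. Since $\eta\leq0$, identity \eqref{eq:split} gives
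\begin{equation}\label{eq:Fprime}
F'=(K-K(0))\,g-\eta g'>0\qquad(u\neq0).
\end{equation}
Thus $gF>0$ and $\dot E<0$ for $u\neq0$, while $\dot E=0$ for $u=0$. The only trajectory contained in the line $u=0$ is the equilibrium. Lemma \ref{lem:bounded} and the Lyapunov-LaSalle theorem complete the proof.
\end{proof}

\subsection{Hopf bifurcation}

The Jacobian of \eqref{eq:lienard} at the equilibrium is
\begin{equation}\label{eq:jac}
\begin{bmatrix}\eta g'(0)&-r^*(1-r^*)\\ g'(0)&0\end{bmatrix}.
\end{equation}
Its determinant is positive, and its trace is $\mu_1-\mu$ times a positive constant. The direction of the bifurcation can now be read from \eqref{eq:energy}.

\begin{thm}\label{thm:hopf}
If $ad>bc$, then $(x^*,r^*)$ undergoes a supercritical Hopf bifurcation at $\mu=\mu_1$, with a negative first Lyapunov coefficient. The stable limit cycles emerge for $\mu<\mu_1$.
\end{thm}

\begin{proof}
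We have $0<r^*<1$ at $\mu_1$, and hence for nearby $\mu$. By \eqref{eq:jac}, the eigenvalues cross the imaginary axis at some $\pm i\omega\neq0$ with nonzero speed, and the equilibrium is unstable for $\mu<\mu_1$.

Set $\mu=\mu_1$ and use the energy of Theorem \ref{thm:stable}. Below, the $C_j$ are positive constants. Since $\eta=0$ and $K'(0),g'(0)>0$, equation \eqref{eq:Fprime} gives $gF=C_1u^4+O(u^5)$. The solution starting at $(0,v^*+\rho)$, with $\rho>0$ small, returns to the ray $\{u=0,\ v>v^*\}$ after time $2\pi/\omega+O(\rho)$. During this time $u=-C_2\rho\sin\omega\tau+O(\rho^2)$, so by \eqref{eq:energy} the energy drops by $C_3\rho^4+O(\rho^5)$. On the ray, $\sigma=\sqrt E=C_4\rho+O(\rho^2)$ is a smooth coordinate. In it the return map is $\sigma\mapsto\sigma-C_5\sigma^3+O(\sigma^4)$, and Hopf's theorem applies.
\end{proof}

\subsection{Uniqueness of the limit cycle}

Below the threshold we choose the two constants so that $F'$ and $H$ have the same sign.

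\begin{lem}\label{lem:constants}
Let $0<\mu<\mu_1$. There are $\lambda$ and $G_0$, with $0<r_0<1$, such that
\begin{enumerate}
\item[(1)] $gF<0$ wherever $H\leq0$ and $u\neq0$;
\item[(2)] $F'H\geq0$ and $F'H>gF$ for all $u$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $g/g'=(\theta Az+\theta B-A-B/z)/\zeta$ increases from $-\infty$ to $\infty$ and vanishes at $u=0$. Since $\eta>0$, the quotient
\[
k:=-h'/g=K-\eta\,g'/g
\]
increases strictly from $-\infty$ to $\infty$ on each of $(-\infty,0)$ and $(0,\infty)$. So the equation $k=\lambda$ has two roots $u_-<0<u_+$, which depend continuously on $\lambda$. As $\lambda$ runs through $\mathbb R$, the root $u_-$ moves from $-\infty$ to $0$, and $u_+$ moves from $0$ to $\infty$. Hence $G(u_-)=G(u_+)$ for some $\lambda$. Fix this $\lambda$, and let $G_0$ be the common value.

We have $F'=g\,(k-\lambda)$ for $u\neq0$ and $F'(0)=-\eta g'(0)$. Thus $F'$ and $H$ are both negative on $(u_-,u_+)$ and positive outside $[u_-,u_+]$. This gives $F'H\geq0$ and, as $F(0)=0$, also (1). Together they give $F'H>gF$ on $[u_-,u_+]$, where at $u=0$ we use $F'H>0$.

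For $u$ outside this interval, let $u_\pm$ be the nearer endpoint. Cauchy's mean value theorem provides $s$ between $u_\pm$ and $u$ with $F(u)-F(u_\pm)=(k(s)-\lambda)H(u)$. Since $g(u)F(u_\pm)<0$ and $g(u)k(s)<g(u)k(u)$, we obtain
\[
g(u)F(u)<g(u)\,(k(s)-\lambda)\,H(u)<F'(u)H(u).
\]

Finally, $h(u_\pm)=r_0-F(u_\pm)$, so $h(u_-)<r_0<h(u_+)$. In particular $h$ is not decreasing on $[u_-,u_+]$. Lemma \ref{lem:shape}(2) then gives $h(u_-)>0$ and $h(u_+)<1$, whence $0<r_0<1$.
\end{proof}

The next lemma is the key step.

\begin{lem}\label{lem:attract}
If $0<\mu<\mu_1$, every periodic orbit of \eqref{eq:lienard} is hyperbolic and orbitally asymptotically stable.
\end{lem}

\begin{proof}
Take the constants of Lemma \ref{lem:constants}. The function $\psi=q/\varphi$ is smooth, because the only zero $v_0$ of $\varphi$ is simple and is a double zero of $q$. Put $\alpha=\psi'-\lambda\psi$ and $\beta=p-\psi'$, and define
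\begin{equation}\label{eq:V}
V=E+\psi F=(\alpha+\beta)H-\psi\dot u,
\end{equation}
where the second equality follows from \eqref{eq:udot}. Differentiating the first expression with the help of \eqref{eq:energy} gives $\dot V=-\beta gF+\psi F'\dot u$. Adding $F'$ times the second expression cancels $\dot u$:
\begin{equation}\label{eq:key}
\dot V+F'V=\alpha\,F'H+\beta\,(F'H-gF).
\end{equation}

We claim that $\beta>0$ and $\alpha\geq0$. From $q'=p\varphi$ we get $\beta=q\varphi'/\varphi^2>0$, with the value $p(v_0)/2$ at $v_0$. Next, for $v\neq v_0$,
\[
(\varphi\alpha)'=\Bigl(p\varphi-\lambda q-q\frac{\varphi'}{\varphi}\Bigr)'=-q\Bigl(\frac{\varphi'}{\varphi}\Bigr)'>0,
\]
because $\varphi/\varphi'=(1-r_0)/(1-r)-r_0/r$ has a positive derivative. As $\varphi\alpha$ vanishes at $v_0$, it has the sign of $\varphi$, which proves the claim. By Lemma \ref{lem:constants}(2), the right-hand side of \eqref{eq:key} is positive everywhere.

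Now consider a periodic orbit of period $T$. It must enter the region $H>0$. Otherwise \eqref{eq:energy} and Lemma \ref{lem:constants}(1) would give $\dot E\geq0$ along it, with strict inequality for $u\neq0$, and $E$ could not be periodic. Let $\tau=0$ be a time at which $H$ is largest. There $g\dot u=\dot H=0$ and $u\neq0$, so $\dot u=0$. Thus $V(0)>0$ by \eqref{eq:V}.

Put $I(\tau)=\int_0^\tau F'(u(s))\,ds$. By \eqref{eq:key}, the product $Ve^{I}$ is strictly increasing. Since $V(T)=V(0)>0$, it follows that $I(T)>0$. The divergence of \eqref{eq:lienard} is $h'=-F'-\lambda\dot v$, so its integral over the period is $-I(T)<0$. Poincar\'e's criterion completes the proof.
\end{proof}

\begin{thm}\label{thm:unique}
For $0<\mu<\mu_1$, system \eqref{eq:model} has exactly one periodic orbit. It is a hyperbolic limit cycle and is almost globally stable.
\end{thm}

\begin{proof}
By \eqref{eq:jac} the equilibrium is a source, so it lies in the $\omega$-limit set of no other trajectory. By Lemma \ref{lem:bounded} and the Poincar\'e-Bendixson theorem, every other trajectory of \eqref{eq:lienard} tends to a periodic orbit. The basins of the periodic orbits therefore partition $\mathbb R^2\setminus\{(0,v^*)\}$, and by Lemma \ref{lem:attract} each of them is open. The punctured plane is connected, so there is exactly one basin.
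\end{proof}

When $\theta=1$, we have $r^*=(a+b)/(A+B)\in(0,1)$ for every $\mu$. Hence Theorems \ref{thm:stable} and \ref{thm:unique} contain both parts of \cite[Theorem 17]{Gong}, including the endpoint $\mu=\mu_1$. Theorem \ref{thm:hopf} contains \cite[Theorem 6]{Gong}, and is not needed for the other two.

In the balanced case $\theta=1$, $A=B$, the function $g$ is odd and $h'$ is even. Then $\lambda=0$, $p=1$ and $r_0=r^*$, so the search for $\lambda$ and the last paragraph of the proof of Lemma \ref{lem:constants} can be skipped. An unbalanced example is $\theta=1$ and $(a,b,c,d)=(3,\,0.2,\,0.5,\,1)$, which is simulated in \cite[Fig.~2]{Gong}. Theorem \ref{thm:unique} shows that its cycle is unique and almost globally stable for all $0<\mu<29/188$.

\section{Conclusions and Future Work}

For positive parameters and an interior equilibrium, the long-term behavior of \eqref{eq:model} in the open square is decided by the sign of $\mu_1-\mu$. Rare mutations, $0<\mu<\mu_1$, sustain a single hyperbolic oscillation. Otherwise the population and the resource settle at the equilibrium. Both conclusions come from the decomposition \eqref{eq:split}, through the identities \eqref{eq:energy} and \eqref{eq:key}.

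We have not treated the control results of \cite{Gong}. A constant incentive $w$ replaces $(a,b,c,d)$ by $(a+w,\,b+w,\,c-w,\,d-w)$, so our theorems apply to the controlled system for $0\leq w<\min\{c,d\}$. For larger incentives \eqref{eq:split} remains valid, but Lemma \ref{lem:shape}(2) may fail, and the dynamics near $r=1$ need a separate analysis. It would also be of interest to find a similar decomposition for the renewing and decaying resources of \cite{Tilman}.

\end{document}
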